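# Limits to the maximal attainable accuracy of the pipelined Conjugate Gradient method under random rounding errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pipelined Conjugate Gradient method hides global communication at the price of extra recurrences, and it stagnates earlier than classical CG. Existing analyses bound the residual gap from above and leave open how much of the bound survives statistical cancellation. We prove lower bounds in the model of independent, mean-zero relative rounding errors of size $\epsilon$. Suppose, roughly, that the matrix is sparse and well scaled, and that during $k$ iterations the coefficients have their usual signs and sizes, the residual norm exceeds $\rho$, and the vectors are spread over $\nu$ entries. Then, with high probability, later iterates have true residual at least $c\epsilon k^{7/2}\rho$, up to an iteration count proportional to $\nu$ divided by the word length. The later coefficients are arbitrary, and the dot products, matrix-vector products and preconditioner may be exact. We verify the hypotheses for the unpreconditioned $N\times N$ Poisson problem with constant solution and zero initial guess, for large $N$ and $\epsilon\le N^{-C}$. There the relative residual stays above $c\epsilon N^{5/2}$, and a matching upper bound holds for the residual gap after about $N/8$ iterations. The lower bound also restricts the spacing of residual replacements.

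**Key words.** Conjugate gradients, Pipelining, Rounding errors, Probabilistic error analysis, Lower bounds, Maximal attainable accuracy

## 1. Introduction

The Conjugate Gradient (CG) method [12] is the standard iterative solver for sparse symmetric positive definite systems $Ax=b$. On large parallel machines its speed is often limited by the global reductions in its dot products. The pipelined CG method (p-CG) of Ghysels and Vanroose [8] overlaps these reductions with the matrix-vector product. To do so it updates several auxiliary vectors by recurrences, and the rounding errors in those recurrences reduce the accuracy that the method can reach.

This loss is usually studied through the gap between the true and the recursively computed residual. Greenbaum [9] bounded the gap for two-term recurrences, and Gutknecht and Strakoš [11] showed that it can be much larger for three-term recurrences. Cools, Yetkin, Agullo, Giraud and Vanroose [7] derived four coupled recurrences for the gap in p-CG, together with upper bounds. Related analyses are given in [3, 6, 10]. Regarding their bounds as pessimistic, the authors of [7] reduce them with a statistical square-root rule and use the resulting estimate to schedule residual replacements.

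We ask how far statistical cancellation can reduce these bounds. On a stretch of $k$ iterations with nearly constant coefficients and residual norm $\rho$, the recurrences of [7] sum the local errors four times, which gives a bound of order $\epsilon k^4\rho$. Independent errors summed four times have size $\epsilon k^{7/2}\rho$, by the calculation behind Brouwer's law for numerical integration [1]. For three reasons, this calculation does not prove a lower bound for p-CG. The weights in the sums depend on the errors being summed. After stagnation the coefficients are erratic and might cancel earlier errors. Finally, the recursive residual of p-CG need not become small [4], so a large gap does not exclude a small true residual at some iteration.

Theorem 2.4 overcomes these obstacles. We use the independent-error model of probabilistic rounding error analysis [13], with a lower bound on the variance. Under explicit conditions on an initial part of the run, the theorem bounds both the gap and the *true* residual from below, simultaneously for all later iterations up to a long horizon. No terms of order $\epsilon^2$ are discarded. The proof rests on a feature of pipelining: the four recurrences that produce the iterate influence the rest of the algorithm only through two scalars per iteration. These scalars carry too few bits to correct errors made in many entries.

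We then verify the conditions, for sufficiently small $\epsilon$, on the Poisson benchmark of [7]. The resulting bound $c\epsilon N^{5/2}$ has the growth rate of four of the five values reported there. To our knowledge, earlier analyses of p-CG give identities, upper bounds and experiments, but no lower bound on the true residual. The exact rounding examples of Sinha [15] concern small systems and methods without pipelining.

Section 2 proves the general lower bound, and Section 3 applies it to residual replacement. Section 4 expresses it in terms of exact CG and treats the Poisson problem. Section 5 states conclusions and limitations.

## 2. Analysis of random rounding error propagation in pipelined CG

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with diagonal part $D$ and at most $\mu$ nonzeros per row. Let $M$ be the preconditioner. Norms are Euclidean, $v(\ell)$ is entry $\ell$ of $v$, and $\|v\|_S$ is the norm of the entries indexed by a set $S$.

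The p-CG method [7, Algorithm 3] starts from $r_0=b-Ax_0$, $u_0=M^{-1}r_0$ and $w_0=Au_0$, with vectors of index $-1$ set to zero. We divide iteration $j$ into the recurrences

$$
\begin{gathered}
m_j=M^{-1}w_j,\qquad z_j=Am_j+\beta_jz_{j-1},\qquad w_{j+1}=w_j-\alpha_jz_j,\\
s_j=w_j+\beta_js_{j-1},\qquad r_{j+1}=r_j-\alpha_js_j,
\end{gathered}\tag{2.1}
$$

and

$$
\begin{gathered}
q_j=m_j+\beta_jq_{j-1},\qquad u_{j+1}=u_j-\alpha_jq_j,\\
p_j=u_j+\beta_jp_{j-1},\qquad x_{j+1}=x_j+\alpha_jp_j .
\end{gathered}\tag{2.2}
$$

The standard scalars are $\beta_0=0$, $\alpha_0=(r_0,u_0)/(w_0,u_0)$ and

$$
\beta_j=\frac{(r_j,u_j)}{(r_{j-1},u_{j-1})},\qquad
\frac1{\alpha_j}=\frac{(w_j,u_j)}{(r_j,u_j)}-\frac{\beta_j}{\alpha_{j-1}} .\tag{2.3}
$$

From now on these symbols denote computed quantities. The residual gap is $f_i=b-Ax_i-r_i$. We consider at most $K$ iterations, where $K\epsilon^2\le1$, under the following model.

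**(R) Vector operations.** Each addition or multiplication in a vector update or a product with $A$ returns its exact result times $1+\delta$. The errors $\delta$ are independent and satisfy

$$
\mathbb E\delta=0,\qquad |\delta|\le\epsilon',\qquad \mathbb E\delta^2\ge\sigma^2\epsilon'^2 .
$$

Here $\sigma>0$ is fixed, and $\epsilon'\in[0,\epsilon]$ is a precision assigned to the operation in advance. The additions that form $q_j$ have $\epsilon'=\epsilon$. The output of the preconditioner depends only on its input and on independent errors of its own.

**(S) Scalars.** The numbers $\alpha_j,\beta_j$ belong to a fixed set $\mathbb F$ of at most $2^B$ reals, where $B\ge1$.

For example, all $\delta$ may be uniform on $[-\epsilon,\epsilon]$, with the scalars stored in $B$-bit words. All vector operations other than the additions in $q_j$ may also be exact. In this section the starting vectors are arbitrary, and the scalars need not satisfy (2.3). The letters $c,C$ denote positive constants that depend only on $\sigma$ and may change between occurrences.

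### 2.1. Propagation of local rounding errors to the iterate

Fix $i\le K$. Set $P_i=U_i=Q_i=0$ and, for $j<i$,

$$
P_j=\alpha_j+\beta_{j+1}P_{j+1},\qquad U_j=P_j+U_{j+1},\qquad Q_j=\alpha_jU_{j+1}+\beta_{j+1}Q_{j+1}.\tag{2.4}
$$

For given scalars and vectors $m_j$, the recurrences (2.2) are linear. An error added to $p_j$, $u_j$ or $q_j$ reaches $x_i$ multiplied by $P_j$, $U_j$ or $-Q_j$, respectively.

For the rest of this subsection, let the scalars, the starting vectors and the $m_j$ be deterministic. The absolute errors of the operations, taken in order of execution, are then martingale differences. Keeping only the additions that form $q_j$ gives

$$
\operatorname{Var}x_i(\ell)\ \ge\ \frac{\sigma^2\epsilon^2}{2}\sum_{j<i}Q_j^2\,\mathbb E\,q_j(\ell)^2 .\tag{2.5}
$$

The factor $1/2$ appears because a rounding multiplies the second moment by $1+\mathbb E\delta^2\le2$.

A large variance could be caused by rare events. The next lemma excludes this, uniformly in the scalars. Its proof uses the standard tensorization argument for hypercontractive inequalities; see [14, Chapters 9–10].

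**Lemma 2.1.** *For every $\ell$ and every real $y$, we have $\|x_i(\ell)-y\|_{L^4}\le C\|x_i(\ell)-y\|_{L^2}$.*

*Proof.* Call a linear space of random variables $C$-regular if $\|Y\|_{L^4}\le C\|Y\|_{L^2}$ for all its members. If $\mathbb E[d\mid X]=0$, then expanding $(X+d)^4$ and using $4|Xd^3|\le2X^2d^2+2d^4$ gives

$$
\|X+d\|_{L^4}^2\le\|X\|_{L^4}^2+4\|d\|_{L^4}^2 .\tag{2.6}
$$

Take a sequence $\delta_1,\delta_2,\dots$ of at most $2K$ errors, with precisions $\epsilon_1,\epsilon_2,\dots$. We claim that the products $\prod_{t\in I}(1+\delta_t)$, over all intervals $I$ including the empty one, span a $C$-regular space. Expand each product and group the terms by their first and last factor. Every member of the span then has the form

$$
Y=y_0+\sum_t\delta_t\Big(y_t+\sum_{s<t}y_{st}\,\delta_s\prod_{s<l<t}(1+\delta_l)\Big).
$$

The variables multiplying distinct coefficients are orthogonal, because one of the two contains a first or last factor that is absent from the other. Hence

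$$
\|Y\|_{L^2}^2\ge y_0^2+\sigma^2\sum_ty_t^2\epsilon_t^2+\sigma^4\sum_{s<t}y_{st}^2\epsilon_s^2\epsilon_t^2 .
$$

Apply (2.6) to the outer sum in increasing order of $t$, and to the inner sums in decreasing order of $s$. Since $\|\prod(1+\delta_l)\|_{L^4}^2\le(1+4\epsilon^2)^{2K}\le e^8$, we obtain

$$
\|Y\|_{L^4}^2\le y_0^2+4\sum_ty_t^2\epsilon_t^2+16e^8\sum_{s<t}y_{st}^2\epsilon_s^2\epsilon_t^2 .
$$

This proves the claim.

Next consider a $C_1$-regular and a $C_2$-regular space that depend on independent families of errors. The span of their products is $C_1C_2$-regular. Indeed, write $Y=\sum_aY_aY_a'$ with the $Y'_a$ orthonormal in the second space. Integrating over the second family first gives

$$
\|Y\|_{L^4}^2\le C_2^2\Big\|\sum_aY_a^2\Big\|_{L^2}\le C_2^2\sum_a\|Y_a\|_{L^4}^2\le C_1^2C_2^2\|Y\|_{L^2}^2 .
$$

Finally, divide the errors in entry $\ell$ of (2.2) into six families, each in order of execution: those in the updates of $q$, the products $\alpha_jq_j$, the additions in $u$, the updates of $p$, the products $\alpha_jp_j$, and the additions in $x$. Unrolling (2.2) expresses $x_i(\ell)-y$ as a linear combination of terms with one interval product from each family. The two preceding facts prove the lemma. ∎

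### 2.2. Accounting for the feedback through the scalars

In the actual algorithm the scalars depend on the rounding errors. We deal with this by treating every possible sequence of scalars at once.

**Proposition 2.2.** *Let $K\le c\nu/(\mu B)$. With probability at least $1-\mu e^{-c\nu/\mu}$, the following holds for all sequences of scalars in $\mathbb F$ and all $i\le K$. There is a set $Z$ of at most $\nu$ entries such that*

$$
\min\{\|b-Ax_i\|,\|f_i\|\}^2\ \ge\ c\,\epsilon^2\sum_{j<i}Q_j^2\,\|Dq_j\|_{Z^c}^2 .\tag{2.7}
$$

*Proof.* Fix $i$ and a deterministic sequence of scalars, and consider the run that uses them. Condition on the starting vectors and on all errors in (2.1). No vector from (2.2) occurs in (2.1), so this fixes $r_i$ and all $m_j$. Different entries of (2.2) now evolve independently. Put

$$
W_\ell=A_{\ell\ell}^2\sum_{j<i}Q_j^2q_j(\ell)^2,\qquad V_\ell=\mathbb EW_\ell .
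$$

The graph of $A$ has degree at most $\mu-1$, so it can be colored with $\mu$ colors. Fix a color class $S$, and condition also on the errors in entries outside $S$. Let $Y$ be either $b-Ax_i$ or $f_i$. For $\ell\in S$, the entry $Y(\ell)$ is a constant minus $A_{\ell\ell}x_i(\ell)$.

The Paley–Zygmund inequality states that $\mathbb P(X^2\ge\frac12\mathbb EX^2)\ge(\mathbb EX^2)^2/(4\mathbb EX^4)$. With (2.5) and Lemma 2.1, it shows that the independent events

$$
\mathcal E_\ell=\{Y(\ell)^2\ge\sigma^2\epsilon^2V_\ell/4\},\qquad \ell\in S,
$$

each have probability at least a constant $c_0>0$.

Let $\nu'=\nu/\mu$. We claim that, except with probability $2e^{-c_0\nu'/16}$, there is a set $Z_S\subset S$ of size at most $\nu'$ with

$$
\|Y\|_S^2\ge c\,\epsilon^2\sum_{\ell\in S\setminus Z_S}W_\ell .\tag{2.8}
$$

If at most $\nu'$ of the $V_\ell$ with $\ell\in S$ are nonzero, let $Z_S$ consist of their indices. Otherwise, by continuity, there is an $h>0$ with $\sum_{S}\min\{V_\ell/h,1\}=\nu'/2$.

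We use the Chernoff bounds for a sum of independent variables in $[0,1]$. If the mean is at most $t$, the sum exceeds $2t$ with probability at most $e^{-t/3}$. If the mean is at least $t$, the sum is below $t/2$ with probability at most $e^{-t/8}$. Hence, outside an event of the stated probability,

$$
\sum_{\ell\in S}\min\{W_\ell/h,1\}\le\nu',\qquad
\sum_{\ell\in S}\min\{V_\ell/h,1\}\,1_{\mathcal E_\ell}\ge c_0\nu'/4 .
$$

By the first inequality, $Z_S=\{\ell\in S:W_\ell\ge h\}$ has at most $\nu'$ elements, and the remaining $W_\ell$ sum to at most $\nu'h$. By the second, $\|Y\|_S^2\ge c_0\sigma^2\epsilon^2\nu'h/16$. This proves (2.8).

Summing (2.8) over the color classes gives (2.7). Take a union bound over the classes, the two choices of $Y$, the index $i$, and the at most $2^{2BK}$ sequences of scalars. The total failure probability is at most $4\mu K2^{2BK}e^{-c_0\nu'/16}$, which has the required form under the assumption on $K$. ∎

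The actual run coincides with the run that uses its realized scalars. The proposition therefore applies however those scalars were chosen.

### 2.3. The size of the amplification factors

The factors $Q_j$ depend on all scalars up to iteration $i$. We now show that later scalars cannot make most of the early factors small. The argument is a discrete sublevel set estimate of van der Corput type; compare [2].

Let $k\le i$, and suppose that $\alpha_0,\dots,\alpha_{k-1}$ and $\beta_1,\dots,\beta_{k-1}$ are positive. Choose $\gamma_0>0$ and put $\gamma_j=\gamma_0\beta_1\cdots\beta_j$. For the standard scalars and $\gamma_0=(r_0,u_0)$, this is the computed value of $(r_j,u_j)$, up to the rounding of $j$ divisions.

**Lemma 2.3.** *Let $\alpha_*,\rho>0$, $\Gamma\ge1$ and $k_*\ge56\log_2^2(2\Gamma)$. Let $J$ be a set of at least $k_*$ indices $j<k$ that satisfy*

$$
\alpha_*\le\alpha_j\le\Gamma\alpha_*,\qquad \rho\le\sqrt{\gamma_j}\le\Gamma\rho .\tag{2.9}
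$$

*Whatever the scalars from iteration $k$ onward, at least $k_*/2$ indices in $J$ satisfy*

$$
|Q_j|\sqrt{\gamma_j}/\alpha_j\ge c\,k_*^3\alpha_*\rho .
$$

*Proof.* Put $\psi_j=\gamma_jP_j$ and $\phi_j=\gamma_jQ_j$. For $j<k$, the relations (2.4) become

$$
\psi_j-\psi_{j+1}=\alpha_j\gamma_j,\qquad U_j-U_{j+1}=\psi_j/\gamma_j,\qquad \phi_j-\phi_{j+1}=\alpha_j\gamma_jU_{j+1}.\tag{2.10}
$$

Thus $\psi$ is decreasing. The range $0\le j<k$ splits into at most two intervals on which the increments of $U$ have constant sign. It therefore splits into at most four intervals on which those of $\phi$ have constant sign.

Suppose the increments $y_j-y_{j+1}$ of a sequence have constant sign on an interval, and have modulus at least $h$ at certain marked indices. The values $y_j$ at the marked indices are then at least $h$ apart. For an integer $d\ge1$, at most $2d$ of them satisfy $|y_j|<dh$. The same holds for the values $y_{j+1}$.

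We apply this observation three times to the class of $j\in J$ with $\alpha'\le\alpha_j<2\alpha'$ and $\rho'\le\sqrt{\gamma_j}<2\rho'$.

- After discarding at most $2d$ indices, we have $|\psi_j|\ge d\alpha'\rho'^2$.
- At the remaining indices the increments of $U$ have modulus at least $d\alpha'/4$. After discarding at most $4d$ more, we have $|U_{j+1}|\ge d^2\alpha'/4$.
- At the remaining indices the increments of $\phi$ have modulus at least $d^2\alpha'^2\rho'^2/4$. After discarding at most $8d$ more, we have $|\phi_j|\ge d^3\alpha'^2\rho'^2/4$.

All but $14d$ members of the class therefore satisfy

$$
\frac{|Q_j|\sqrt{\gamma_j}}{\alpha_j}=\frac{|\phi_j|}{\alpha_j\sqrt{\gamma_j}}\ge\frac{d^3\alpha'\rho'}{16}.
$$

The classes with $\alpha'=2^l\alpha_*$ and $\rho'=2^{l'}\rho$, for integers $0\le l,l'\le\log_2\Gamma$, cover $J$. In each class choose $d=\lceil 2^{-(l+l')/3}k_*/1400\rceil$. The last bound is then at least $ck_*^3\alpha_*\rho$. The total number of discarded indices is at most

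$$
14\log_2^2(2\Gamma)+\frac{k_*}{100}\,(1-2^{-1/3})^{-2}\le\frac{k_*}2 .\qquad∎
$$

### 2.4. A lower bound for the true residual

**Theorem 2.4.** *Assume (R), (S), $K\epsilon^2\le1$ and $K\le c\nu/(\mu B)$. With probability at least $1-\mu e^{-c\nu/\mu}$, the following implication holds for all sequences of scalars, all $k\le K$, all $\gamma_0,\alpha_*,\rho,\theta>0$, all $\Gamma\ge1$ and all $k_*\ge56\log_2^2(2\Gamma)$.*

*Suppose that $\alpha_0,\dots,\alpha_{k-1}$ and $\beta_1,\dots,\beta_{k-1}$ are positive. Suppose also that, for every set $Z$ of at most $\nu$ entries, at least $k_*$ indices $j<k$ satisfy (2.9) and*

$$
\alpha_j\|Dq_j\|_{Z^c}\ge\theta\sqrt{\gamma_j}.\tag{2.11}
$$

*Then*

$$
\min\{\|b-Ax_i\|,\|f_i\|\}\ \ge\ c\,\epsilon\,(\alpha_*\theta)\,k_*^{7/2}\rho\qquad\text{for all }k\le i\le K .
$$

*Proof.* For each $i$, take the set $Z$ from Proposition 2.2, and apply Lemma 2.3 to the indices that the hypothesis provides for this $Z$. At least $k_*/2$ terms of the sum in (2.7) are at least $(c\theta k_*^3\alpha_*\rho)^2$. ∎

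To interpret the hypotheses, consider exact CG with $M=I$. There $\gamma_j=\|r_j\|^2$, $\alpha_j\ge1/\|A\|$ and

$$
\alpha_j\|q_j\|=\|r_j-r_{j+1}\|\ge\|r_j\| .
$$

Suppose that the diagonal entries of $A$ are comparable to $\|A\|$, and that $q_j$ keeps a fixed fraction of its norm when any $\nu$ entries are deleted. Then (2.11) holds with $\alpha_*\theta$ of order one.

When $M=I$, one may store $u=r$ and $q=s$ only once. The bound on the true residual holds for that implementation too, with the same proof, because the $m_j$ are still determined by the scalars and the recurrences for $w$ and $z$.

## 3. Consequences for residual replacement

A replacement step recomputes $r,u,w$ from $x$, and $s,q,z$ from $p$. It feeds whole vectors back into (2.1), so Theorem 2.4 does not apply across such a step. The strategy of [7], which follows van der Vorst and Ye [16], aims to keep $\|f_i\|\le\tau\|r_i\|$ with $\tau=\sqrt\epsilon$. The theorem limits how rarely any strategy with this aim can replace.

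**Corollary 3.1.** *Under the assumptions of Theorem 2.4, let the scalars and replacement times be chosen by any rule that does not use future rounding errors. With probability at least $1-\mu e^{-c\nu/\mu}$, the following holds for all $t<i\le K$. Suppose that iterations $t,\dots,i-1$ contain no replacement and, when renumbered from zero, satisfy the hypotheses of the theorem. If $\|f_i\|\le\tau\|r_i\|$, then*

$$
k_*\le C\left(\frac{\tau}{\epsilon}\cdot\frac{\|r_i\|}{\alpha_*\theta\rho}\right)^{2/7}.
$$

*Proof.* For each $t$, condition on the past and apply Theorem 2.4 to the run that starts from the current vectors and makes no further replacements. A union bound over $t$ costs a factor $K$, which is absorbed by decreasing the constants $c$. ∎

Consider a phase of slow convergence in which $\alpha_*\theta\rho$ is comparable to $\|r_i\|$ and $k_*$ is comparable to the length of the stretch. There, replacements can be at most of order $(\tau/\epsilon)^{2/7}$ iterations apart, regardless of the problem size. For $\tau=\sqrt\epsilon$ this is $\epsilon^{-1/7}$. The restriction applies even to a strategy that knows the gap exactly.

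## 4. A priori bounds and a model problem

In this section $M=I$, $x_0=0$ and $r_0=u_0=b$. The scalars of iterations $0,\dots,k$ are computed from (2.3), with relative error at most $\epsilon$ per operation and independently of later rounding errors. Subsequent scalars are arbitrary elements of $\mathbb F$.

Hats denote the quantities of exact CG. We put $\hat\gamma_j=\|\hat r_j\|^2$ and

$$
R_j=\min\{\|F(A)b\|:\deg F\le j,\ F(0)=1\}.
$$

We use the following standard properties of exact CG; see [12]. The residuals are orthogonal, and the search directions are $A$-orthogonal. The iterates minimize the $A$-norm of the error over the Krylov spaces, and the Euclidean error decreases. Moreover $1/\lambda_{\max}\le\hat\alpha_j\le1/\lambda_{\min}$, and

$$
\begin{gathered}
(\hat p_j,A\hat p_j)=\frac{\hat\gamma_j}{\hat\alpha_j},\qquad
\hat p_j=\hat\gamma_j\sum_{l\le j}\frac{\hat r_l}{\hat\gamma_l},\\
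\sum_{l\le j}\frac1{\hat\gamma_l}=\frac1{R_j^2},\qquad
\sum_{l\ge j}\hat\alpha_l\hat\gamma_l=\|A^{-1}b-\hat x_j\|_A^2 .
\end{gathered}\tag{4.1}
$$

### 4.1. A bound in terms of the exact convergence history

Let $L\ge\|A\|$ and $\kappa=L/\lambda_{\min}$. Assume that

$$
\max_{[0,L]}|F|\le\Lambda\,\frac{\|F(A)b\|}{\|b\|}\qquad\text{for all polynomials }F\text{ of degree at most }k+1,\tag{4.2}
$$

and put $\Theta=2n\kappa\Lambda$. Chen and Trogdon [5], building on work of Knizhnerman, use regularity conditions of this kind to prove stability of the Lanczos algorithm. We need a counterpart for p-CG.

**Lemma 4.1.** *Scale the problem so that $L=\|b\|=1$. There are absolute constants $C',C''$ such that, if (4.2) holds and $\epsilon\le\Theta^{-C'}$, all scalars and vectors computed in iterations $0,\dots,k$ are within $\Theta^{C''}\epsilon$ of their exact values.*

*Proof.* Write $O^*(X)$ for a quantity bounded by $X$ times a fixed power of $\Theta$. By (4.2) we have $k<n$. For $j\le k+1$ we have $\Lambda^{-1}\le\|\hat r_j\|\le\sqrt\kappa$ and $1\le\hat\alpha_j\le\kappa$. Define the Jacobi coefficients and the error in the scalars by

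$$
\xi_j=\frac1{\alpha_j}+\frac{\beta_j}{\alpha_{j-1}},\qquad
\omega_j=\frac{\sqrt{\beta_j}}{\alpha_{j-1}},\qquad
\zeta_j=\max_{l\le j}\big(|\alpha_l-\hat\alpha_l|+|\beta_l-\hat\beta_l|\big),
$$

with $\xi_0=1/\alpha_0$. In Steps 1 and 2 we assume that $\epsilon$ and $\zeta_j$ are below a sufficiently high fixed power of $1/\Theta$.

*Step 1: the vectors.* Let $\varsigma$ be the spectral measure of $(A,b)$. Its orthonormal polynomials satisfy

$$
\hat\omega_{l+1}\pi_{l+1}=(\lambda-\hat\xi_l)\pi_l-\hat\omega_l\pi_{l-1},\tag{4.3}
$$

and (4.2) gives $|\pi_l|\le\Lambda$ on $[0,1]$ for $l\le k+1$. A second solution of (4.3), for $l\ge1$, is

$$
\pi_l^\circ(\lambda)=\int\frac{\pi_l(\lambda)-\pi_l(t)}{\lambda-t}\,d\varsigma(t).
$$

Markov's inequality $\max_{[0,1]}|\pi_l'|\le2l^2\max_{[0,1]}|\pi_l|$ bounds it by $2l^2\Lambda$. We also have $\hat\omega_{l+1}(\pi_l\pi^\circ_{l+1}-\pi_{l+1}\pi^\circ_l)=1$. Hence the transfer matrices of (4.3) between any two of these steps are $O^*(1)$ on $[0,1]$.

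One iteration is a linear map on the eight stored vectors. With exact scalars and arithmetic, all products of consecutive maps have norm $O^*(1)$. Indeed, for any starting data, eliminating $z$ shows that $(-1)^lw_l/\|\hat r_l\|$ satisfies (4.3) with $A$ in place of $\lambda$. The other vectors are obtained by at most four nested sums with weights $\hat\alpha_l$ and $\hat\gamma_l/\hat\gamma_{l'}$.

Suppose that all consecutive products of $k+1$ matrices have norm at most $W\ge1$. Perturbing each factor by at most $\Delta$ changes these products by at most $W((1+W\Delta)^{k+1}-1)$. Relative rounding errors perturb each of our maps by $O^*(\epsilon)$, and the computed scalars perturb it by $O^*(\zeta_j)$.

Let tildes denote the run with the computed scalars and exact vector operations. Every vector $v$ formed in iterations $0,\dots,j$ then satisfies

$$
v-\tilde v=O^*(\epsilon),\qquad \tilde v-\hat v=O^*(\zeta_j).\tag{4.4}
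$$

The denominators in (2.3) are bounded below by a fixed power of $1/\Theta$. Therefore

$$
\zeta_0=O^*(\epsilon),\qquad \zeta_{j+1}=O^*(\epsilon+\zeta_j).\tag{4.5}
$$

*Step 2: the scalars.* We have $\tilde u_l=\tilde r_l$ and $\tilde w_l=A\tilde r_l$. Put $\tilde\gamma_l=\|\tilde r_l\|^2$. For $l\le j$, (2.3) and (4.4) give

$$
\beta_l=\tilde\gamma_l/\tilde\gamma_{l-1}+O^*(\epsilon)\quad(l\ge1),\qquad
\xi_l=(A\tilde r_l,\tilde r_l)/\tilde\gamma_l+O^*(\epsilon).
$$

Let $o_l=(\tilde r_{l+1},\tilde r_l)/(\alpha_l\tilde\gamma_l)$. The recurrences for $\tilde r$ and $\tilde s$ yield

$$
o_l=\xi_l-\frac{(A\tilde r_l,\tilde r_l)}{\tilde\gamma_l}-\beta_l\frac{\tilde\gamma_{l-1}}{\tilde\gamma_l}\,o_{l-1},
$$

where the last term is absent for $l=0$. Thus $o_l=O^*(\epsilon)$.

Write $\tilde r_l=(-1)^l\alpha_0\cdots\alpha_{l-1}\,\chi_l(A)b$. Here $\chi_l$ is the monic characteristic polynomial of the computed Jacobi matrix of order $l$. Put

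$$
y_l=\chi_l(A)b/\|\hat\chi_l(A)b\|,\qquad \hat y_l=\pi_l(A)b .
$$

By (4.4), $y_l-\hat y_l=O^*(\zeta_j)$ for $l\le j+1$. This difference is orthogonal to $\hat y_l$ and to all later $\hat y_{l'}$, because $\chi_l-\hat\chi_l$ has degree less than $l$. The coefficient of $\lambda^l$ in $\chi_{l+1}$ is $-\sum_{t\le l}\xi_t$. Consequently, for $l\le j$,

$$
\|y_l\|^2=1+O^*(\zeta_j^2),\qquad
(y_{l+1},y_l)=-\frac1{\hat\omega_{l+1}}\sum_{t\le l}(\xi_t-\hat\xi_t)+O^*(\zeta_j^2).
$$

On the other hand, the estimates for $o_l$ and $\beta_l$ give

$$
(y_{l+1},y_l)=O^*(\epsilon),\qquad
\omega_l^2=\hat\omega_l^2\,\|y_l\|^2/\|y_{l-1}\|^2+O^*(\epsilon).
$$

The computed and exact Jacobi matrices therefore differ by $O^*(\epsilon+\zeta_j^2)$. The scalar $\alpha_l$ is the last diagonal entry of the inverse Jacobi matrix of order $l+1$, and the exact inverse has norm at most $\kappa$. Since also $\beta_l=\omega_l^2\alpha_{l-1}^2$, we conclude that

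$$
\zeta_j=O^*(\epsilon+\zeta_j^2).\tag{4.6}
$$

*Step 3: induction.* Choose an absolute constant $C_1$ such that (4.5) and (4.6) hold with the factor $\Theta^{C_1}$ whenever $\epsilon,\zeta_j\le\Theta^{-C_1}$. Let $\epsilon\le\Theta^{-3C_1}/6$. If $\zeta_j\le2\Theta^{C_1}\epsilon$, then (4.5) gives $\zeta_{j+1}\le\Theta^{-C_1}/2$. Now (4.6) improves this to $\zeta_{j+1}\le2\Theta^{C_1}\epsilon$. The lemma follows by induction and (4.4). ∎

**Theorem 4.2.** *In the setting of this section, assume (R), (S), (4.2) and $K\epsilon^2\le1$. Fix $\eta\in(0,1]$. Suppose that, for every set $Z$ of at most $\nu$ entries, at least $\eta k$ indices $j<k$ satisfy*

$$
\hat\alpha_j\|D\hat q_j\|_{Z^c}\ge\eta L\|\hat r_j\|.\tag{4.7}
$$

*If $k\ge C\log^2\Theta$, $\epsilon\le\Theta^{-C}$ and $K\le c\nu/(\mu B)$, then with probability at least $1-\mu e^{-c\nu/\mu}$,*

$$
\min_{0\le i\le K}\|b-Ax_i\|\ge c\,\epsilon\,k^4R_k .
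$$

*On the same event, the bound holds for $\|f_i\|$ when $k\le i\le K$. Here $c,C$ depend only on $\sigma$ and $\eta$.*

*Proof.* By the third identity in (4.1), at most $\eta k/2$ indices $j<k$ have $\hat\gamma_j<\eta kR_k^2/2$. Also $R_k\ge\|b\|/\Lambda$ by (4.2). Lemma 4.1 therefore shows that the computed run satisfies the hypotheses of Theorem 2.4, with $\gamma_0=\|b\|^2$ and

$$
k_*=\frac{\eta k}2,\qquad \alpha_*=\frac1{2L},\qquad \theta=\frac{\eta L}2,\qquad \rho=\sqrt{\frac{\eta k}8}\,R_k,\qquad \Gamma=\Theta .
$$

This proves both bounds for $i\ge k$. For $i<k$, Lemma 4.1 gives $\|b-Ax_i\|\ge R_k/2\ge\epsilon k^4R_k$. ∎

### 4.2. Poisson model problem

Let $T=\operatorname{tridiag}(-1,2,-1)$ have order $N$. Put $A=T\otimes I+I\otimes T$ and $b=A\mathbf 1$, where $\mathbf 1$ is the vector of ones. Up to scaling, this is the test problem with zero initial guess in [7, Section 4.1]. We have $n=N^2$, $\mu=5$, $D=4I$ and $\|b\|^2=4N+8$. We take $L=8$ and $k=\lfloor N/8\rfloor-1$.

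**Theorem 4.3.** *In the setting of this section, assume (R), (S), $N\ge C$ and $\epsilon\le N^{-C}$, and let $K\le cN^2/B$. With probability at least $1-e^{-cN^2}$,*

$$
\min_{0\le i\le K}\frac{\|b-Ax_i\|}{\|b\|}\ge c\,\epsilon N^{5/2},
$$

*and $\|f_i\|\ge c\epsilon N^{5/2}\|b\|$ for $k\le i\le K$. Conversely,*

$$
(\mathbb E\|f_k\|^2)^{1/2}\le C\epsilon N^{5/2}\|b\| .
$$

*Proof.* The first three steps prepare the application of Theorem 4.2. The fourth proves the upper bound.

*Step 1: condition (4.2).* The eigenvalues of $T$ are $\lambda_a=4\sin^2(t_a/2)$, where $t_a=a\pi/(N+1)$ and $1\le a\le N$. The squared component of the vector of ones along the corresponding unit eigenvector is

$$
\varrho_a=\frac2{N+1}\cot^2\frac{t_a}2
$$

for odd $a$, and $\varrho_a=0$ for even $a$. For odd $a$, the component of $b$ along the tensor eigenvector with eigenvalue $2\lambda_a=4-4\cos t_a$ is therefore

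$$
2\lambda_a\varrho_a=\frac{16\cos^2(t_a/2)}{N+1}\ge\frac{16}{(N+1)^3}.
$$

Every $t\in[0,\pi]$ is within $2\pi/(N+1)$ of such a $t_a$. If $\deg F\le k+1\le N/8$, Bernstein's inequality bounds the derivative of $t\mapsto F(4-4\cos t)$ by $(N/8)\max_{[0,8]}|F|$. Hence

$$
(1-\pi/4)\max_{[0,8]}|F|\le\max_{a\text{ odd}}|F(2\lambda_a)|\le(N+1)^3\|F(A)b\| .
$$

Thus (4.2) holds, and $\Theta$ is bounded by a fixed power of $N$.

*Step 2: the minimal residual.* On the grid lines numbered $2,\dots,N-1$, the vector $b$ equals $e_1+e_N$. By induction, $A^lb$ equals $T^l(e_1+e_N)$ on lines $l+2,\dots,N-1-l$.

Let $\Omega$ consist of the first halves of lines $k+2,\dots,N-1-k$. There are at least $3N/4$ such lines. If $\deg F\le k$, then $F(A)b$ coincides with $F(T)e_1$ on each of these half-lines, and the support of $F(T)e_1$ lies in the first half.

Let $\deg F\le j\le k$ and $F(0)=1$. The matrix $T$ maps $y=(1,2,\dots,N)^T$ to a multiple of $e_N$, so $(y,F(T)e_1)=1$. Since $F(T)e_1$ is supported on the first $j+1$ entries, the Cauchy–Schwarz inequality gives $\|F(T)e_1\|^2\ge(j+1)^{-3}$. Therefore

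$$
R_j^2\ge\frac{3N}{4(j+1)^3},\qquad j\le k .\tag{4.8}
$$

*Step 3: condition (4.7).* We have $\hat q_j=A\hat p_j$. By (4.1), the vectors $v_j=(\hat\alpha_j/\hat\gamma_j)^{1/2}\hat q_j$, for $j<k$, form a basis of

$$
\mathcal V=\{G(A)b:\deg G\le k,\ G(0)=0\}
$$

that is orthonormal in the inner product $(A^{-1}\cdot,\cdot)$. For $v=G(A)b\in\mathcal V$ we have

$$
(A^{-1}v,v)\le(\mathbf 1,b)\max_{[0,8]}G^2=4N\max_{[0,8]}G^2 .
$$

The spectral measure of $e_1$ for the semi-infinite version of $T$ is the semicircle law on $[0,4]$. Together with Step 2, this gives

$$
\|v\|_\Omega^2\ge\frac{3N}{8\pi}\int_0^4G(\lambda)^2\sqrt{\lambda(4-\lambda)}\,d\lambda
\ge\frac N5\int_{\pi/6}^{\pi/3}G(4-4\cos t)^2\,dt .
$$

A second basis of $\mathcal V$ is given by the polynomials

$$
G_l(4-4\cos t)=\cos lt-\cos(l+1)t=2\sin\tfrac t2\,\sin(l+\tfrac12)t,\qquad 0\le l<k .
$$

Let $H$ be its Gram matrix for $(A^{-1}\cdot,\cdot)$, and let $E$ be the matrix with entries $\int_{\pi/6}^{\pi/3}G_lG_{l'}\,dt$. Since $|G_l|\le2$, we have $\operatorname{tr}H\le16Nk$. Orthogonality of the sines on $[0,\pi]$ gives $\|E\|\le\pi/2$. We also have $\operatorname{tr}E\ge ck$, because the integrals of $\sin^2(l+\frac12)t$ over $[\pi/6,\pi/3]$ are positive and tend to $\pi/12$.

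The Cauchy–Schwarz inequality for traces gives

$$
(\operatorname{tr}E)^2\le\operatorname{tr}H\,\operatorname{tr}(H^{-1}E^2)\le\|E\|\operatorname{tr}H\,\operatorname{tr}(H^{-1}E).
$$

It follows that, for an absolute constant $c_1>0$,

$$
\sum_{j<k}\|v_j\|_\Omega^2\ge\frac N5\operatorname{tr}(H^{-1}E)\ge c_1k .
$$

For $\ell\in\Omega$, every $v\in\mathcal V$ takes the value $v(\ell)$ at $3N/4$ or more grid points. Hence $v(\ell)^2\le4\|v\|^2/(3N)\le11(A^{-1}v,v)/N$. Maximizing over $v$ shows that $\sum_jv_j(\ell)^2\le11/N$.

Take $\nu=c_1kN/22$. For $|Z|\le\nu$ we obtain $\sum_j\|v_j\|_{Z^c}^2\ge c_1k/2$. Each term is at most $8$, so at least $c_1k/32$ terms are at least $c_1/4$. For these indices,

$$
\hat\alpha_j\|D\hat q_j\|_{Z^c}=4\sqrt{\hat\alpha_j\hat\gamma_j}\,\|v_j\|_{Z^c}\ge\sqrt{c_1/2}\,\|\hat r_j\|,
$$

because $\hat\alpha_j\ge1/8$. This proves (4.7) with an absolute constant $\eta$ and with $\nu\ge cN^2$. Theorem 4.2 and (4.8) now give both lower bounds.

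*Step 4: the upper bound.* Let $\delta_j^x,\delta_j^r,\dots$ be the local errors in the eight vector updates of iteration $j$. As shown in [7, Section 2.3], subtracting the recurrences shows that $-f_j$, $Ap_j-s_j$, $Au_j-w_j$ and $Aq_j-z_j$ obey the recurrences of $x_j,p_j,u_j,q_j$, driven only by local errors. By (2.4) with $i=k$,

$$
\begin{aligned}
-f_k=U_0(Ab-w_0)+\sum_{j<k}\big[&(A\delta_j^x+\delta_j^r)+P_j(A\delta_j^p-\delta_j^s)\\
&+U_{j+1}(A\delta_j^u-\delta_j^w)-Q_j(A\delta_j^q-\delta_j^z)\big].
\end{aligned}\tag{4.9}
$$

By Lemma 4.1, we may replace the weights, and the vector norms in the local error bounds, by their exact values. The cost is $\epsilon^2$ times a fixed power of $N$, which is negligible for $\epsilon\le N^{-C}$. The weights are then deterministic and the local errors are martingale differences, so the mean squares add.

We have $\|\hat x_j\|\le2\|\mathbf 1\|=2N$, $\|\hat r_j\|\le\|\hat p_j\|$ and $\|\hat s_j\|^2\le8\hat\gamma_j/\hat\alpha_j\le64\hat\gamma_j$. The local errors in the four parentheses under the sum in (4.9) are therefore bounded by $C\epsilon$ times

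$$
N,\qquad \|\hat p_j\|,\qquad \|\hat r_j\|+\|\hat r_{j+1}\|,\qquad \|\hat r_j\|,
$$

respectively. Also $\|Ab-w_0\|\le C\epsilon\|b\|$.

By (2.4), the exact weights satisfy $\hat P_j\ge1/8$, $0\le\hat U_j\le\hat U_0$ and $0\le\hat Q_j\le\hat U_0\hat P_j$ for $j<k$. Since $\hat x_k=\sum_{j<k}\hat P_j\hat r_j$, orthogonality gives

$$
\frac1{64}\sum_{j<k}\hat\gamma_j\le\sum_{j<k}\hat P_j^2\hat\gamma_j=\|\hat x_k\|^2\le4N^2 .
$$

The sequence $\hat\psi_j=\hat\gamma_j\hat P_j$ is positive and decreasing for $j<k$. Thus (4.1) gives

$$
\hat P_j^2\|\hat p_j\|^2=\hat\psi_j^2\sum_{l\le j}\frac1{\hat\gamma_l}\le\sum_{l\le j}\frac{\hat\psi_l^2}{\hat\gamma_l}\le4N^2 .
$$

Inserting these estimates in (4.9), and recalling that $\hat U_k=0$, we obtain

$$
\mathbb E\|f_k\|^2\le C\epsilon^2N^2(k+\hat U_0^2).\tag{4.10}
$$

It remains to bound $\hat U_0=\sum_{j<k}\hat\psi_j/\hat\gamma_j$. The Fejér polynomial

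$$
F(4-4\cos t)=\left(\frac{\sin((j+1)t/2)}{(j+1)\sin(t/2)}\right)^2
$$

has degree $j$, satisfies $F(0)=1$, and is bounded by $\min\{1,8/((j+1)^2\lambda)\}$ on $(0,8]$. We have $\sum_a\varrho_a=N$, $\varrho_a\lambda_a\le8/(N+1)$ and $\lambda_a\ge4a^2/(N+1)^2$. By (2.10), (4.1) and the optimality of CG,

$$
\begin{aligned}
\hat\psi_j\le\|F(A)\mathbf 1\|_A^2
&=2\sum_{a,a'}\varrho_a\lambda_a\varrho_{a'}F(\lambda_a+\lambda_{a'})^2\\
&\le16\sum_a\min\Big\{1,\frac{2(N+1)^2}{(j+1)^2a^2}\Big\}^2\le\frac{CN}{j+1}.
\end{aligned}
$$

By (4.1) and (4.8), the indices with $2^l\le j+1<2^{l+1}$ contribute at most $C(N/2^l)(8^l/N)=C4^l$ to $\hat U_0$. Hence $\hat U_0\le Ck^2$. Now (4.10) gives $(\mathbb E\|f_k\|^2)^{1/2}\le C\epsilon N^3\le C\epsilon N^{5/2}\|b\|$. ∎

The upper bound shows that the exponent $7/2$ in Theorem 2.4 cannot be increased for the gap. Dividing the lower bound on the residual by $\|A\|\|\mathbf 1\|$ gives $c\epsilon N^2$. On this problem, the scaled residual therefore exceeds the machine precision by at least a constant multiple of the condition number.

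### 4.3. Comparison with published numerical results

Table 1 lists the smallest relative true residuals reported for this problem in [7, Section 4.1]. The ratios use $\epsilon=2^{-53}$.

**Table 1.** Residuals from [7] for the Poisson problem with zero initial guess.

| $N$ | p-CG | p-CG divided by $\epsilon N^{5/2}$ | CG | CG divided by $\epsilon N$ |
|---|---|---|---|---|
| 50 | 1.5e-12 | 0.76 | 7.8e-15 | 1.4 |
| 100 | 9.1e-12 | 0.82 | 1.6e-14 | 1.4 |
| 200 | 5.4e-11 | 0.86 | 3.1e-14 | 1.4 |
| 400 | 3.0e-10 | 0.84 | 6.2e-14 | 1.4 |
| 800 | 1.4e-10 | 0.07 | 1.2e-13 | 1.4 |

The first four p-CG values are close to $0.8\,\epsilon N^{5/2}$. The fifth is about ten times smaller than this law suggests. The relative $A$-norm error reported for that run does follow the trend, rising from 3.4e-10 at $N=400$ to 2.0e-09. The exponent of the fifth residual may therefore be misprinted, but we cannot confirm this.

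The comparison is evidence for the model only. The experiments use deterministic rounding, and we do not claim that they satisfy the condition $\epsilon\le N^{-C}$.

## 5. Conclusions

Under independent rounding errors and the hypotheses of Theorem 2.4, statistical cancellation can reduce the growth $k^4$ of the residual gap in p-CG to $k^{7/2}$, and no further. The same limit applies to the true residual throughout the horizon of the theorem. It persists with exact dot products, exact matrix-vector products and any later choice of scalars. To avoid it on such runs, one must form $q_j$ more accurately or change the vector recurrences, as residual replacement and the recomputation in [4] do.

The results have three main limitations. They concern the model (R), which does not describe round-to-nearest or stochastic rounding exactly. The constants, including the exponent in $\epsilon\le N^{-C}$, have not been optimized. The matching upper bound concerns only the gap at iteration $k$. Proving that the true residual actually descends to order $\epsilon N^{5/2}\|b\|$, as Table 1 suggests, would require a convergence analysis of p-CG up to the point of stagnation.

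## References

[1] D. Brouwer, *On the accumulation of errors in numerical integration*, Astron. J., 46 (1937), pp. 149–153.

[2] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., 12 (1999), pp. 981–1015.

[3] E. C. Carson, M. Rozložník, Z. Strakoš, P. Tichý, and M. Tůma, *The numerical stability analysis of pipelined conjugate gradient methods: historical context and methodology*, SIAM J. Sci. Comput., 40 (2018), pp. A3549–A3580.

[4] T. Chen and E. C. Carson, *Predict-and-recompute conjugate gradient variants*, SIAM J. Sci. Comput., 42 (2020); arXiv:1905.01549.

[5] T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, arXiv:2302.14842.

[6] S. Cools, *Numerical analysis of the maximal attainable accuracy in communication hiding pipelined Conjugate Gradient methods*, arXiv:1804.02962.

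[7] S. Cools, E. F. Yetkin, E. Agullo, L. Giraud, and W. Vanroose, *Analyzing the effect of local rounding error propagation on the maximal attainable accuracy of the pipelined Conjugate Gradient method*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 426–450; arXiv:1601.07068.

[8] P. Ghysels and W. Vanroose, *Hiding global synchronization latency in the preconditioned Conjugate Gradient algorithm*, Parallel Comput., 40 (2014), pp. 224–238.

[9] A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 535–551.

[10] A. Greenbaum, H. Liu, and T. Chen, *On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic*, arXiv:1905.05874.

[11] M. H. Gutknecht and Z. Strakoš, *Accuracy of two three-term and three two-term recurrences for Krylov space solvers*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 213–229.

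[12] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[13] N. J. Higham and T. Mary, *A new approach to probabilistic rounding error analysis*, SIAM J. Sci. Comput., 41 (2019), pp. A2815–A2835.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[15] M. Sinha, *Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066.

[16] H. A. van der Vorst and Q. Ye, *Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals*, SIAM J. Sci. Comput., 22 (2000), pp. 835–852.
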